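# A short proof of the Penot–Volle comparison theorems for Hamilton–Jacobi equations in reliable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot and Volle compared semicontinuous solutions of a Hamilton–Jacobi equation with the Hopf and Lax formulas by means of three mean value inequalities. We deduce their comparison theorems from one short lemma, in which Ekeland's principle is applied to an exponential. The setting is a Banach space whose product with the line is reliable for a subdifferential. The Hopf bound is proved for Hamiltonians which have at most linear growth and are upper semicontinuous at the points where the conjugate of the initial function is finite. The supersolution needs no regularity beyond lower semicontinuity. Uniqueness follows for closed convex data with the same growth, the initial condition being taken as a lower limit.

*Key words and phrases.* Ekeland's principle, Hamilton–Jacobi equations, Hopf formula, Lax formula, subdifferentials.

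## 1. Introduction

Let $X$ be a real Banach space, and let $g:X\to\mathbb R\cup\{+\infty\}$ and $H:X^*\to\mathbb R\cup\{+\infty\}$ have nonempty domains. We consider the problem

$$\frac{\partial w}{\partial t}+H(Dw)=0\quad\text{on }X\times\mathbb P,\qquad w(\cdot,0)=g,\tag{1}$$

where $\mathbb P:=(0,+\infty)$. Convex conjugates are taken for the pairing of $X$ and $X^*$, so that $h:=H^*$ is a function on $X$. For $p\in Q:=\operatorname{dom}g^*\cap\operatorname{dom}H$ put

$$\ell_p(x,t):=\langle p,x\rangle-g^*(p)-tH(p).$$

The Hopf and Lax formulas are

$$v(x,t):=\sup_{p\in Q}\ell_p(x,t)\quad(t\ge0),\qquad u(x,t):=\inf_{y\in X}\big(g(x-ty)+th(y)\big)\quad(t>0).$$

They were studied as viscosity solutions in [3] and, for semicontinuous data, in [1], [11], [12], [16]. See also the survey [17].

We take as the main theorem of Penot and Volle's paper [16] the comparison $v\le w\le u$, which consists of its Theorems 6.2, 6.6 and 6.8 and underlies its uniqueness results. There the upper bound comes from the approximate mean value theorem of [15]. The lower bound is proved twice, following [11], [12], from two multidirectional mean value inequalities of Clarke–Ledyaev type [6], [13], applied to balls whose radii tend to infinity. One version requires $X$ to be reflexive and $w$ to be weakly lower semicontinuous (l.s.c.) and tangentially convex. The other requires a uniform semicontinuity of $w$ at $t=0$.

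Much of the work lies in these inequalities, which have since received new proofs. Ledyaev and Zhu [14] dispense with a lower bound on the function by using approximate trajectories of differential inclusions. Hamamdjiev and Ivanov [9] treat abstract subdifferentials, assuming a lower bound, by means of a sup-convolution. A primal approach is given in [10].

Our aim is to prove the comparison without any mean value inequality. As in [16], we subtract an affine function from $w$. With a suitable choice, the difference $f$ satisfies a positively homogeneous differential inequality, so only the directions of its subgradients matter. We may therefore minimize $e^f$, which is always bounded below, in place of $f$. For the Hopf bound, a single application of Ekeland's principle to $e^f+\delta t$ on the whole half-space suffices, and the extra assumptions on $w$ disappear. This is done in Section 3, which is independent of the existence results of Section 2. Uniqueness is treated in Section 4.

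The ingredients are classical. The exponential change of unknown is a form of Kružkov's transformation (see [2]); it is used to compare unbounded solutions in [4, Theorem 4]. Following Ekeland's principle by a fuzzy sum rule is standard (see [9, Proposition 3]), and distance penalties are familiar from the approximate mean value theorem [15], [19]. Our contribution is to combine them so that the mean value inequalities are not needed.

Let $Z:=X\times\mathbb R$. A *subdifferential* $\partial$ assigns to each l.s.c. function $f:Z\to\mathbb R\cup\{+\infty\}$ and each $z\in Z$ a set $\partial f(z)\subset Z^*$, empty if $f(z)=+\infty$. We assume the usual properties:

- $\partial f(z)$ depends only on the values of $f$ near $z$;
- for convex $f$ it is the subdifferential of convex analysis;
- $\partial(f+z^*+c)(z)=\partial f(z)+z^*$ for $z^*\in Z^*$ and $c\in\mathbb R$.

The space $Z$ is *reliable* for $\partial$ ([15], [16]) if the following holds.

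**(R)** If $f$ is l.s.c., $\psi$ is convex and Lipschitzian, and $a\in\operatorname{dom}f$ minimizes $f+\psi$, then for each $\varepsilon>0$ there are $z,z'$ within $\varepsilon$ of $a$, $z^*\in\partial f(z)$ and $y^*\in\partial\psi(z')$ with $|f(z)-f(a)|<\varepsilon$ and $\|z^*+y^*\|\le\varepsilon$.

This is a hypothesis of [16, Theorems 6.2 and 6.8]. Setting $f=+\infty$ outside a small closed ball, one sees that $\partial$ makes sense for locally defined functions and that (R) applies to local minimizers.

The *Hadamard subdifferential* $\partial_Df(z)$, at a point where $f$ is finite, consists of the $z^*\in Z^*$ majorized by

$$f^-(z,d):=\liminf_{(s,d')\to(0_+,d)}\frac{f(z+sd')-f(z)}{s},\qquad d\in Z.$$

We set $\partial^+f(z):=-\partial_D(-f)(z)$. For convex $f$, the one-sided directional derivative is denoted by $f'(z,d)$.

An l.s.c. function $w$ is a *supersolution* to (1) if $q+H(p)\ge0$ whenever $(p,q)\in\partial w(x,t)$ and $t>0$. It is a *lower solution* if $q+H(p)\le0$ for all such $(p,q)$; compare [5]. Initial conditions are always stated separately, and $t\to0_+$ means that $t$ tends to $0$ through positive values.

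## 2. The Hopf formula

In this section we assume $Q\ne\emptyset$. Then $v$ is convex and l.s.c., it never takes the value $-\infty$, and $v(\cdot,0)\le g$. Since $\langle p,y\rangle-H(p)\le h(y)$, each $\ell_p$, and hence $v$, satisfies

$$v(x+sy,t+s)\le v(x,t)+sh(y)\qquad(x,y\in X,\ t\ge0,\ s>0).\tag{2}$$

The first statement is known (see [16]) and is included for completeness.

**Proposition 2.1.** *The function $v$ is a supersolution. If $H=H^{**}$, it is also a lower solution.*

*Proof.* Let $(p,q)\in\partial v(x,t)$ with $t>0$. For each $x'\in X$,

$$g(x')\ge v(x',0)\ge v(x,t)+\langle p,x'-x\rangle-qt.$$

Thus $g^*(p)\le\langle p,x\rangle+qt-v(x,t)<+\infty$. If $H(p)$ is finite, then $p\in Q$, and inserting $v(x,t)\ge\ell_p(x,t)$ gives $q+H(p)\ge0$. Otherwise this inequality is trivial.

By (2) we also have $\langle p,y\rangle+q\le h(y)$ for all $y$, that is, $q+H^{**}(p)\le0$. □

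Šmulyan's classical argument on maximizing sequences gives the existence theorem [16, Theorem 2.4] without the bounds on $g$ and $H$ assumed there.

**Theorem 2.2.** *Suppose $Q\ne\emptyset$ and $H$ is sequentially weak-star l.s.c. If $t>0$ and $(p,q)\in\partial^+v(x,t)$, then $v$ is Gâteaux differentiable at $(x,t)$ and $q+H(p)=0$.*

*Proof.* Write $z:=(x,t)$ and $z^*:=(p,q)$. Choose $p_n\in Q$ with $\ell_{p_n}(z)\to v(z)$, and put $z_n^*:=(p_n,-H(p_n))$. For $d\in Z$ and small $s>0$ we have $s\langle z_n^*,d\rangle\le v(z+sd)-\ell_{p_n}(z)$. Letting $n\to\infty$ and then $s\to0_+$, we get

$$\limsup_n\,\langle z_n^*,d\rangle\le v'(z,d)\le\langle z^*,d\rangle.$$

The same holds for $-d$, so $z_n^*\to z^*$ in the weak-star topology and $v'(z,\cdot)=z^*$. The first fact gives $H(p)\le\lim_nH(p_n)=-q$. The second gives differentiability and $z^*\in\partial v(z)$, whence $q+H(p)\ge0$ by Proposition 2.1. □

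## 3. Comparison results

We use Ekeland's principle [7] in the following form. Let $C$ be a closed subset of a Banach space, and let $F:C\to[0,+\infty]$ be l.s.c. and finite at $z_0$. Then for each $\varepsilon>0$ there is $a\in C$ such that

$$F(a)\le F(z_0),\qquad F(a)\le F(z)+\varepsilon\|z-a\|\quad\text{for all }z\in C.\tag{3}$$

**Lemma 3.1.** *Suppose $Z$ is reliable for $\partial$. Let $C\subset Z$ be closed, let $f:C\to\mathbb R\cup\{+\infty\}$ be l.s.c., and let $D\subset Z$ be nonempty and bounded. Let $\varphi:Z\to\mathbb R$ be convex, Lipschitzian and nonnegative on $C$, and suppose that for some $\delta>0$*

$$\varphi(z+d)\le\varphi(z)-\delta\qquad(z\in Z,\ d\in D).\tag{4}$$

*Set $F:=e^f+\varphi$. If some $z_0\in\operatorname{dom}f$ satisfies $F(z_0)<F(z)$ for every boundary point $z$ of $C$, then there are $z\in\operatorname{int}C$ and $z^*\in\partial f(z)$ with $\inf_{d\in D}\langle z^*,d\rangle>0$.*

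*Proof.* Choose $\varepsilon>0$ with $4\varepsilon\|d\|\le\delta$ on $D$, and take $a$ as in (3). Then $a\in\operatorname{int}C$, the number $\lambda:=e^{f(a)}$ is finite and positive, and

$$e^{f(z)-f(a)}\ge1-\lambda^{-1}\big(\varphi(z)-\varphi(a)+\varepsilon\|z-a\|\big)\qquad(z\in C).$$

The bracket is $O(\|z-a\|)$, and $\log(1-r)=-r+O(r^2)$ as $r\to0$. Taking logarithms near $a$, we see that $a$ is a local minimizer of $f+\psi$, where

$$\psi:=\lambda^{-1}\big(\varphi+2\varepsilon\|\cdot-a\|\big).$$

By (R) there are $z\in\operatorname{int}C$, $z'\in Z$, $z^*\in\partial f(z)$ and $y^*\in\partial\psi(z')$ with $\|z^*+y^*\|\le\varepsilon/\lambda$. For $d\in D$, convexity and (4) give

$$\lambda\langle y^*,d\rangle\le\lambda\big(\psi(z'+d)-\psi(z')\big)\le-\delta+2\varepsilon\|d\|.$$

Hence $\lambda\langle z^*,d\rangle\ge\delta-3\varepsilon\|d\|\ge\delta/4$. □

For the Hopf bound we assume that, for some $b,c\ge0$,

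$$H(p)\le b+c\|p\|\qquad(p\in X^*).\tag{5}$$

This is equivalent to the two requirements of [16] that $H$ be bounded above on bounded sets and that $\limsup_{\|p\|\to\infty}H(p)/\|p\|<+\infty$.

**Theorem 3.2.** *Suppose $Z$ is reliable for $\partial$, and $H$ satisfies (5) and is upper semicontinuous at each point of $\operatorname{dom}g^*$. Let $w:X\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ be an l.s.c. supersolution with $w(\cdot,0)\ge g^{**}$. Then $w\ge v$.*

*Proof.* Fix $\bar p\in Q$ and $\eta>0$. It suffices to show that

$$f(x,t):=w(x,t)-\ell_{\bar p}(x,t)+\eta t$$

is nonnegative. Upper semicontinuity for small $p$, and (5) for the remaining $p$, provide $L\ge0$ such that

$$H(\bar p+p)\le H(\bar p)+\eta+L\|p\|\qquad(p\in X^*).$$

If $t>0$ and $(p,q)\in\partial f(x,t)$, then $(\bar p+p,\ q-H(\bar p)-\eta)\in\partial w(x,t)$. Since $w$ is a supersolution,

$$q+L\|p\|\ge0.\tag{6}$$

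Suppose $f(x_0,t_0)<0$, and choose $\delta>0$ with $e^{f(x_0,t_0)}+\delta t_0<1$. As $f(\cdot,0)\ge0$, Lemma 3.1 applies with

$$C:=X\times\mathbb R_+,\qquad\varphi(x,t):=\delta t,\qquad D:=\{(y,-1):\|y\|\le L\}.$$

It yields $(p,q)\in\partial f(x,t)$ with $t>0$ and $-L\|p\|-q>0$, contradicting (6). □

This contains [16, Theorem 6.8], which assumes in addition that $w$ is finite and that $\liminf_{t\to0_+}\inf_{x\in M}(w(x,t)-w(x,0))\ge0$ for every bounded set $M$.

**Remark.** The same proof gives [16, Theorem 6.6] in every Banach space, without (R) and without weak lower semicontinuity. In that theorem $\partial=\partial_D$ and $w$ is *tangentially convex*: $w^-(z,\cdot)$ is convex and vanishes at $0$ for each $z\in\operatorname{dom}w$. The function $f$ inherits this property. At the local minimizer $a$ in the proof of Lemma 3.1 we have $-\psi'(a,\cdot)\le f^-(a,\cdot)$, and $\psi'(a,\cdot)$ is continuous and sublinear. The Hahn–Banach theorem provides $z^*\in Z^*$ with

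$$-\psi'(a,\cdot)\le z^*\le f^-(a,\cdot).$$

Thus $z^*\in\partial_Df(a)$ and $-z^*\in\partial\psi(a)$, which replaces the only use of (R).

The Lax bound requires no growth or continuity of $H$.

**Theorem 3.3.** *Suppose $Z$ is reliable for $\partial$. Let $w:X\times\mathbb P\to\mathbb R\cup\{+\infty\}$ be an l.s.c. lower solution such that $\liminf_{(x',t)\to(x,0_+)}w(x',t)\le g(x)$ for each $x\in X$. Then $w\le u$.*

*Proof.* Fix $y\in\operatorname{dom}h$ and set $f(x,t):=w(x,t)-th(y)$. If $(p,q)\in\partial f(x,t)$, then $(p,q+h(y))\in\partial w(x,t)$, so that

$$\langle p,y\rangle+q\le H(p)+h(y)+q\le0.\tag{7}$$

We claim that

$$f(x_0+Ty,T)\le f(x_0+sy,s)\qquad(x_0\in X,\ 0<s<T).\tag{8}$$

If not, put $z_0:=(x_0+sy,s)$ and choose $\delta>0$ with

$$m:=e^{f(z_0)}+\delta(T-s)<e^{f(x_0+Ty,T)}.$$

By lower semicontinuity there is $r\in(0,s)$ such that $e^{f(x,T)}>m$ whenever $\|x-x_0-Ty\|<r$. Take $C:=X\times[s-r,T]$, $D:=\{(y,1)\}$ and

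$$\varphi(x,t):=\frac mr\Big(\|x-x_0-ty\|+\max(s-t,0)\Big)+\delta(T-t).$$

Then (4) holds, $\varphi\ge0$ on $C$, and $F:=e^f+\varphi$ equals $m$ at $z_0$. At each boundary point of $C$ either $\varphi\ge m$ or $e^f>m$, so $F>m$ there. Lemma 3.1 now contradicts (7), and (8) follows.

Given $(x,T)\in X\times\mathbb P$, choose $(x_n,s_n)\to(x-Ty,0)$ with $0<s_n<T$ and $\lim_nw(x_n,s_n)\le g(x-Ty)$. By (8),

$$w\big(x_n+(T-s_n)y,\,T\big)\le w(x_n,s_n)+(T-s_n)h(y).$$

Lower semicontinuity gives $w(x,T)\le g(x-Ty)+Th(y)$. It remains to take the infimum over $y$. □

This contains [16, Theorem 6.2]. The paper [16] opens with a normed space and leaves completeness implicit in its Theorems 6.2 and 6.8. The next example shows that both need it.

**Example 3.1.** Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm. Let $\partial$ be the Clarke–Rockafellar subdifferential, for which (R) holds in any normed space by the sum rule of [18]. Take $H=0$ and

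$$g(x):=\sum_{n\ge1}(2^nx_n-2^{-n})^2.$$

This function is finite, convex and l.s.c., so $u(x,t)=v(x,t)=g(x)$. It has no subgradient at any point, since a subgradient would take the value $-2$ on all but finitely many basis vectors. Thus the functions $g(x)\pm t$ are vacuously supersolutions and lower solutions. They converge uniformly to $g$ as $t\to0_+$, yet $g-t<v$ and $g+t>u$ for $t>0$.

## 4. Uniqueness and coincidence of the two formulas

We now impose the initial condition

$$w(x,0)=\liminf_{(x',t)\to(x,0_+)}w(x',t)=g(x)\qquad(x\in X).\tag{9}$$

**Corollary 4.1.** *Suppose $Z$ is reliable for $\partial$, $g=g^{**}$, $H=H^{**}$ and (5) holds. Then $v$ is the only l.s.c. function $w:X\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ which is a supersolution and a lower solution and satisfies (9). If $X$ is reflexive, then $v=u$ on $X\times\mathbb P$.*

*Proof.* The convex function $H$ is bounded above on balls, hence continuous. Moreover $Q=\operatorname{dom}g^*$ and $\operatorname{dom}h$ are nonempty, and $v(\cdot,0)=g^{**}=g$. Lower semicontinuity and (2), with $t=0$ and $y\in\operatorname{dom}h$, show that $v$ satisfies (9). By Proposition 2.1 it has all the stated properties.

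If $w$ also has them, then $v\le w\le u$ on $X\times\mathbb P$ by Theorems 3.2 and 3.3. For $t>0$ the function $u(\cdot,t)$ is convex and has a continuous affine minorant. By the Fenchel–Moreau theorem its l.s.c. hull is

$$u(\cdot,t)^{**}=(g^*+tH^{**})^*=v(\cdot,t).$$

Since $w(\cdot,t)$ is l.s.c., we get $w=v$.

Finally, (5) implies that $\operatorname{dom}h$ lies in the closed ball with center $0$ and radius $c$. If $X$ is reflexive, $u(x,t)$ is therefore the infimum, over $y$ in a fixed weakly compact set, of a weakly l.s.c. function of $(x,y)$. Hence $u(\cdot,t)$ is l.s.c. and equals $v(\cdot,t)$. □

**Remark.** The data of [16, Corollary 6.10] satisfy these assumptions with $\partial=\partial_D$. There $X$ is reflexive, $g$ is closed proper convex, and $H$ is convex with $\limsup_{\|p\|\to\infty}H(p)/\|p\|<+\infty$. Convexity carries an upper bound from a large sphere to its ball, so (5) holds, $H$ is continuous and $H=H^{**}$. Asplund spaces, in particular reflexive spaces, are reliable for the Fréchet subdifferential [8], hence for the larger subdifferential $\partial_D$. Being convex and l.s.c., $v$ is also weakly l.s.c., as that corollary requires.

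The initial condition of that corollary is printed as $w(\cdot,0)=g$, and it has to be read in the sense (9). Indeed, for $X=\mathbb R$, $g=0$ and $H=0$, the function equal to $0$ for $t=0$ and to $1$ for $t>0$ is an l.s.c. supersolution and lower solution different from $v=0$.

## References

[1] O. Alvarez, E.N. Barron and H. Ishii, Hopf-Lax formulas for semicontinuous data, *Indiana Univ. Math. J.* 48 (1999), 993–1035.

[2] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, Boston (1997).

[3] M. Bardi and L.C. Evans, On Hopf's formulas for solutions of Hamilton-Jacobi equations, *Nonlinear Anal.* 8 (1984), 1373–1381.

[4] G. Barles, A. Quaas and A. Rodríguez, Large-time behavior of unbounded solutions of viscous Hamilton-Jacobi equations in $\mathbb R^N$, arXiv:2004.02445 (2020).

[5] E.N. Barron and R. Jensen, Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians, *Comm. Partial Diff. Eq.* 15 (1990), 1713–1742.

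[6] F.H. Clarke and Yu.S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* 344 (1994), 307–324.

[7] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[8] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[9] M. Hamamdjiev and M. Ivanov, New multidirectional mean value inequality, arXiv:1701.01478 (2017).

[10] M. Hamamdjiev, M. Ivanov and N. Zlateva, A primal approach to the Clarke-Ledyaev inequality, arXiv:2412.15640 (2024).

[11] C. Imbert, Convex analysis techniques for Hopf-Lax formulae in Hamilton-Jacobi equations, *J. Nonlinear Convex Anal.* 2 (2001), 333–343.

[12] C. Imbert and M. Volle, First order Hamilton-Jacobi equations with completely convex data, preprint (1999), as cited in [16].

[13] A.D. Ioffe, Fuzzy principles and characterization of trustworthiness, *Set-Valued Anal.* 6 (1998), 265–276.

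[14] Yu.S. Ledyaev and Q.J. Zhu, Multidirectional mean value inequalities and weak monotonicity, *J. London Math. Soc.* 71 (2005), 187–202.

[15] J.-P. Penot, Mean value theorem with small subdifferentials, *J. Optim. Theory Appl.* 94 (1997), 209–221.

[16] J.-P. Penot and M. Volle, Explicit solutions to Hamilton-Jacobi equations under mild continuity and convexity assumptions, *J. Nonlinear Convex Anal.* 1 (2000), 177–199.

[17] J.-P. Penot and M. Volle, Duality methods for the study of Hamilton–Jacobi equations, *ESAIM Proc.* 17 (2007), 96–142.

[18] R.T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.* 39 (1979), 331–355.

[19] D. Zagrodny, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.* 12 (1988), 1413–1428.
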